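\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\cconvh}{\overline{convh}}
\DeclareMathOperator{\convh}{convh}

\newcommand{\cdb}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phz}{\varphi_{\mathbf{0}}}

\title{Membership in the closed convex hull of all associative copulas is undecidable, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

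\maketitle

\begin{abstract}
Durante asked whether Schur concavity characterizes the closed convex hull $\cK$ of the bivariate associative copulas, that is, the uniform limits of finite mixtures of Archimedean copulas. \v{S}eliga, and subsequently Trutschnig and \'Ubeda-Flores, showed that it does not and found further necessary conditions. We prove that no effective criterion can take its place: no algorithm decides whether a piecewise cubic copula with rational data belongs to $\cK$. For every fixed $k$ this remains true if the copula is known to be Schur concave, to satisfy the staircase inequalities of Trutschnig and \'Ubeda-Flores, and to coincide near any $k$ points with some element of $\cK$. In particular, no collection of conditions involving at most $k$ points each characterizes $\cK$. Behind this lies a universality property: for every $N\ge2$ the set of all systems of bivariate marginals of $[0,1]^N$-valued random vectors is affinely homeomorphic to a closed face of $\cK$. We also show that a topologically typical associative copula is an extreme point of $\cK$, and that an extreme point of $\cK$ need not be an extreme copula. The latter settles the second part of Problem 2.6 of Mesiar and Sarkoci, in \v{S}eliga's formulation.
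\end{abstract}

\section{Introduction}
The associative copulas are exactly the uniform limits of bivariate Archimedean copulas \cite{KMP}. Their closed convex hull $\cK$ therefore consists of all dependence structures which finite mixtures of Archimedean copulas can approximate (for such mixtures in statistics see \cite{KK,PNC}). Every element of $\cK$ is Schur concave \cite{Alsina84,DuSe03}, and Problem 2.5 in \cite{MeSa}, due to Durante, asks whether this property characterizes $\cK$. \v{S}eliga \cite{Sel} disproved this with shuffles of $M$, which he separated from $\cK$ by a star-shapedness inequality. Trutschnig and \'Ubeda-Flores \cite{TU} found a second obstruction, a bound on the mass of staircases, and deduced that $\cK$ is a $Z$-set in the Schur concave family. They also showed that each of the two obstructions misses examples detected by the other. The question behind Durante's problem was thus left unanswered: which conditions do characterize $\cK$? The companion Problem 2.6 in \cite{MeSa} asks for the extreme points of $\cK$. Its second part amounts to the question whether these are precisely the associative copulas that are extreme among all copulas (see \cite{Sel} and the account in \cite{TU}).

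Our main result says that the search for further conditions cannot end in an effective criterion. Membership in $\cK$ is undecidable for piecewise cubic copulas with rational data. Moreover, for any prescribed $k$, the copulas used in the proof satisfy the conditions from \cite{TU} as well as \emph{every} necessary condition which refers only to the behaviour of a copula near $k$ points. The proof rests on a structural result. To each system of prescribed bivariate marginals for $N$ random variables in $[0,1]$ with matching univariate marginals we attach one bivariate Schur concave copula, and we show that it lies in $\cK$ if and only if the marginals admit a joint distribution. So, although $\cK$ is topologically negligible, its faces contain the classical compatibility problem (see \cite{DKQ,Joe,Vo}) of every dimension. Concerning Problem 2.6, we show that each Archimedean copula whose generator is affine near $1$ is an extreme point of $\cK$. This answers the second part of the problem in the negative and identifies the closure of the set of extreme points.

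Hardness results for marginal problems have a history of their own. Pitowsky \cite{Pi} proved that compatibility of bivariate marginals is NP-complete for binary variables, and Wang and Navascu\'es \cite{WN} obtained an undecidability result for translation invariant distributions on $\mathbb{Z}^2$. We need a statement about finitely many real variables, any few of which are compatible, and prove it from Minsky's theorem on counter machines. Its proof uses the familiar device of hiding information in a product of random signs.

Section \ref{sec:not} fixes notation. Section \ref{sec:main} constructs the faces and then proves undecidability. Section \ref{sec:grids} shows that the distance to $\cK$ can nevertheless be computed to any accuracy, and draws consequences. Extreme points are treated in Section \ref{sec:ext}, and Section \ref{sec:concl} lists what remains open.

\section{Notation and Preliminaries}\label{sec:not}
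We write $[N]:=\{1,\ldots,N\}$ and $t_+:=\max\{t,0\}$, and $\lambda,\lambda_2$ for Lebesgue measure on $[0,1]$ and $[0,1]^2$. The family $\cdb$ of bivariate copulas carries the uniform metric $d_\infty$. The doubly stochastic measure of $C\in\cdb$ is $\mu_C$, and $W\le C\le M$ are the Fr\'echet--Hoeffding bounds (see \cite{DuSe}).

A \emph{generator} is a continuous, convex, strictly decreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. Its pseudoinverse $\psi$ equals $\varphi^{-1}$ on $[0,\varphi(0)]$, vanishes beyond $\varphi(0)$, and is convex. The copulas $\psi(\varphi(x)+\varphi(y))$ form the Archimedean family $\cdb^{ar}$. Its closure is the compact family $\cdb^{assoc}$ of associative copulas \cite{KMP}, so that
$$
\cK:=\cconvh(\cdb^{assoc})=\cconvh(\cdb^{ar}).
$$
A point $e$ with $C(e,e)=e$ is an \emph{idempotent} of $C$; in this case $C(x,y)=x$ whenever $x\le e\le y$. An associative copula is the ordinal sum of Archimedean copulas placed on the gaps of its closed set of idempotents \cite{Al,Ling}. In particular, it is Archimedean if it has no idempotent in $(0,1)$.

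A copula $C$ is \emph{Schur concave} if it is symmetric and each function $t\mapsto C(b+t,b-t)$ is non-increasing for $t\ge0$. It satisfies the \emph{staircase inequalities} if
\begin{equation}\label{eq:stair}
\sum_{i=1}^m\mu_C\big([s_{i-1},s_i]\times[t_{i-1},t_i]\big)\le\max_{i\in[m]}\,(s_i-s_{i-1})
\end{equation}
whenever $0\le t_0\le\cdots\le t_m\le s_0<\cdots<s_m\le1$. By \cite[Theorem 4.2]{TU} all elements of $\cK$ do. The second condition in that theorem, on chains, is derived there from \eqref{eq:stair} and symmetry alone.

\begin{defi}
For $k\in\mathbb{N}$ let $\cK_k$ be the set of all $C\in\cdb$ such that for any $k$ points of $[0,1]^2$ some element of $\cK$ coincides with $C$ on a neighbourhood of these points.
\end{defi}
A condition which holds on $\cK$ and involves only values or derivatives at $k$ points, be it linear or not, automatically holds on $\cK_k$. For instance, all elements of $\cK_2$ are Schur concave.

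Since $\cdb^{assoc}$ is compact, $C\in\cK$ holds if and only if there is a random associative copula $A$ with $C(x,y)=\E A(x,y)$ for all $x,y$ (see \cite[Proposition 1.2]{Ph}). We then write $C=\E A$. A convex set $\mathcal{F}\subseteq\cK$ is a \emph{face} if $tC_1+(1-t)C_2\in\mathcal{F}$ with $C_1,C_2\in\cK$ and $t\in(0,1)$ implies $C_1,C_2\in\mathcal{F}$. Two simple facts on bounded random continuous functions $f,g$ on a subset of $\mathbb{R}^d$ will be used repeatedly. The second follows from the first by comparing $f$ with its chord.
\begin{itemize}[leftmargin=3em]
\item[(P1)] If $f\ge g$ and $\E f=\E g$, then $f=g$ almost surely.
\item[(P2)] If $f$ is convex on a compact interval and $\E f$ is affine, then $f$ is almost surely affine.
\end{itemize}

Let $N\ge2$. A \emph{marginal system} is a family $\nu=(\nu_{ij})_{1\le i<j\le N}$ of Borel probability measures on $[0,1]^2$ for which there are $\nu_1,\ldots,\nu_N$ such that each $\nu_{ij}$ has marginals $\nu_i$ and $\nu_j$. It is \emph{compatible on} $S\subseteq[N]$ if some random vector $\Theta$ in $[0,1]^N$ satisfies $(\Theta_i,\Theta_j)\sim\nu_{ij}$ for all $i<j$ in $S$, and \emph{compatible} if this holds for $S=[N]$. With the topology of weak convergence the set $\cM_N$ of compatible systems is compact and convex. If a bounded Borel function $f(\theta)$ on $[0,1]^N$ depends only on $\theta_i$ and $\theta_j$, we put $\nu[f]:=\int f\,d\nu_{ij}$. As the univariate marginals match, this number does not depend on the choice of the pair, even if $\nu$ is not compatible.

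Finally, a continuous function on a box with rational vertices is \emph{piecewise polynomial of degree at most $d$} if finitely many rational hyperplanes cut the box into cells on each of which it is a polynomial of degree at most $d$ with rational coefficients. For $d=1$ and $d=3$ we say \emph{piecewise affine} and \emph{piecewise cubic}. Thus these terms always include rationality of the data. An algorithm receives such a function as the list of hyperplanes and polynomials.

\section{Main results}\label{sec:main}
We work with generators made of tangents to a parabola, every other one of which may be lifted slightly.

\begin{exa}\label{ex:family}
Fix $N\ge2$ and put $h:=\frac1{8N}$, $\eta:=\frac{h^2}{2}$ and $\omega:=\frac{17}{16}$. For $j=0,\ldots,2N$ set
$$
\sigma_j:=\tfrac32-2jh,\qquad \ell_j(x):=\omega-j^2h^2-\sigma_jx,
$$
so that $\ell_0(x)=\omega-\frac32x$ and $\ell_{2N}(x)=1-x$. For $\theta\in[0,1]^N$ define
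\begin{equation}\label{eq:phi}
\varphi_\theta(x):=\max\Big\{\max_{0\le i\le N}\ell_{2i}(x),\ \max_{i\in[N]}\big(\ell_{2i-1}(x)+\eta\theta_i\big)\Big\},\qquad x\in[0,1].
\end{equation}
The line $\ell_{2i-1}+\eta u$ meets $\ell_{2i-2}$ at $x_i^-(u)$ and $\ell_{2i}$ at $x_i^+(u)$, where
$$
x_i^\pm(u):=(2i-1)h\pm\big(\tfrac h2+\tfrac{hu}{4}\big).
$$
The intervals $Z_i:=[x_i^-(1),x_i^+(1)]$ lie in $[\frac h4,\frac14-\frac h4]$ and are separated by gaps of length $\frac h2$. Hence $\varphi_\theta$ runs through all $2N+1$ lines in order, with kinks at the points $x_i^\pm(\theta_i)$. It is a generator with slopes in $[-\frac32,-1]$, equal to $\ell_0$ on $[0,\frac h4]$ and to $1-x$ on $[\frac14,1]$, and $\phz\le\varphi_\theta\le\phz+\eta$. Let $\psi_\theta$ be its pseudoinverse and $A_\theta$ its copula. Then
\begin{equation}\label{eq:A}
A_\theta(x,y)=\psi_\theta\big(\varphi_\theta(x)+1-y\big)\qquad\text{for }x\le y.
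\end{equation}
This is clear for $y\ge\frac14$. For $y<\frac14$ both sides vanish, because $\varphi_\theta(x)+\varphi_\theta(y)\ge\varphi_\theta(x)+1-y\ge\frac32>\omega$.
\end{exa}

The value $\varphi_\theta(x)$ depends only on $\theta_i$ if $x\in Z_i$, and not on $\theta$ at all if $x$ is interior to none of the $Z_i$. Consequently $\psi_\theta(r)$ depends only on $\theta_i$ if $r\in Z_i':=\phz(Z_i)$, and not on $\theta$ if $r$ lies in none of the $Z_i'$. The intervals $Z_i'$ are at distance at least $\frac h2$ from each other.

\begin{lem}\label{lem:local}
If $O$ is an axis-parallel square of side $\frac h8$, then the restriction of $A_\theta$ to $O\cap[0,1]^2$ depends on at most two coordinates of $\theta$. If $O$ contains a point $(x,y)\in[0,1]^2$ with $x\le y$, $x\in Z_i$ and $\phz(x)+1-y\in Z_j'$, it depends only on $\theta_i$ and $\theta_j$.
\end{lem}
\begin{proof}
On $O$ the number $\min\{x,y\}$ stays in an interval of length $\frac h8$, which meets at most one $Z_i$. For all $\theta$ simultaneously, $\varphi_\theta(\min\{x,y\})+1-\max\{x,y\}$ stays in an interval of length $\frac{5h}{16}+\eta<\frac h2$, which meets at most one $Z_j'$. Now use eq.~\eqref{eq:A} and symmetry.
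\end{proof}

For every marginal system $\nu$, compatible or not, we may therefore define
\begin{equation}\label{eq:Cnu}
C_\nu(x,y):=\nu\big[A_\theta(x,y)\big],\qquad x,y\in[0,1].
\end{equation}
If $\nu$ is the system of bivariate marginals of a random vector $\Theta$, then $C_\nu=\E A_\Theta\in\cK$. The next three lemmas deal with general $\nu$.

\begin{lem}\label{lem:copula}
For every marginal system $\nu$ the function $C_\nu$ is a Schur concave copula which satisfies the staircase inequalities. If $\nu$ is compatible on all sets of at most $2k$ indices, then $C_\nu\in\cK_k$.
\end{lem}
\begin{proof}
Given $k$ points, choose for each of them a pair of indices as in Lemma \ref{lem:local}, and let $S$ be the union of these pairs. If $\Theta$ realizes $\nu$ on $S$, then $C_\nu=\E A_\Theta$ near the $k$ points. So the second assertion follows from the first.

Every $\nu$ is compatible on pairs, so near each single point $C_\nu$ coincides with some copula $\E A_\Theta\in\cK$. By subdividing rectangles and segments we see that $C_\nu$ is $2$-increasing and that $t\mapsto C_\nu(b+t,b-t)$ is non-increasing for $t\ge0$. Symmetry and the boundary conditions are immediate from eq.~\eqref{eq:Cnu}. Hence $C_\nu$ is a Schur concave copula.

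By eq.~\eqref{eq:A} and symmetry, $x\mapsto A_\theta(x,y)$ is convex on $[y,1]$. So $x\mapsto C_\nu(x,y)$ is locally convex, and thus convex, on $[y,1]$. Let $\kappa(x,y)\in[0,1]$ be its right derivative for $y\le x<1$, and put $\kappa(1,y):=1$. Then $\kappa$ is non-decreasing in both arguments on $\{y\le x\}$. The $i$-th summand in \eqref{eq:stair} equals
$$
\int_{s_{i-1}}^{s_i}\big(\kappa(x,t_i)-\kappa(x,t_{i-1})\big)\,dx\le(s_i-s_{i-1})\big(\kappa(s_i,t_i)-\kappa(s_{i-1},t_{i-1})\big).
$$
The last factors are non-negative and their sum telescopes to at most $1$, which gives \eqref{eq:stair}.
\end{proof}

\begin{lem}\label{lem:inj}
The copula $C_\nu$ determines the marginal system $\nu$.
\end{lem}
\begin{proof}
Fix $j<i$ in $[N]$ and $u,v\in[0,1]$. Put $x:=x_i^+(u)$, $z:=x_j^+(v)$ and $r:=\ell_{2j}(z)=\phz(z)\in Z_j'$. Let $y:=1+\ell_{2i}(x)-r$. Since $\ell_{2i}(x)=\phz(x)$ and $z<x<\frac14$, we have $\frac{11}{16}\le y<1$. For small $\delta\ge0$ consider
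$$
F_\theta(\delta):=A_\theta(x+\delta,y-\sigma_{2i-1}\delta)=\psi_\theta\big(\varphi_\theta(x+\delta)+1-y+\sigma_{2i-1}\delta\big).
$$
If $\theta_i>u$, the argument of $\psi_\theta$ is constant for small $\delta$. If $\theta_i\le u$, it equals $r+2h\delta$. The function $\psi_\theta$ has a kink at $\ell_{2j}(x_j^+(\theta_j))$, with slope $-1/\sigma_{2j}$ to the left and $-1/\sigma_{2j-1}$ to the right, on pieces of length at least $\frac h2$. The point $r$ is within $\frac{3h}8$ of this kink, and lies strictly to its left exactly if $\theta_j<v$. Therefore
$$
F_\theta'(0+)=-2h\,\one_{\{\theta_i\le u\}}\Big(\tfrac1{\sigma_{2j-1}}+\big(\tfrac1{\sigma_{2j}}-\tfrac1{\sigma_{2j-1}}\big)\one_{\{\theta_j<v\}}\Big).
$$
By Lemma \ref{lem:local} and dominated convergence, the $\nu_{ji}$-integral of this expression is a one-sided directional derivative of $C_\nu$ at $(x,y)$. Taking $v=0$ we recover $\nu_i([0,u])$ from $C_\nu$. General $v$ then yields $\nu_{ji}([0,v)\times[0,u])$. These numbers determine $\nu_{ji}$.
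\end{proof}

The decisive step is that no associative copulas other than the $A_\theta$ can take part in a representation of $C_\nu$.

\begin{lem}\label{lem:rigid}
Let $\nu$ be a marginal system and $A$ a random associative copula with $\E A=C_\nu$. Then there is a random vector $\Theta$ in $[0,1]^N$ such that $A=A_\Theta$ almost surely.
\end{lem}
\begin{proof}
All statements about $A$ are meant almost surely. We first determine its generator near $1$ and near $0$, then the distribution of each of its values, and finally the generator itself.

(Step 1) Every $A_\theta$, and hence $C_\nu$, coincides with $W$ on $\{x+y\ge\frac54\}$ and at $(\frac14,\frac14)$. By (P1) so does $A$. As $A(\frac14,\frac14)=0$, there is no idempotent in $(0,\frac14]$. There is none in $(\frac14,1)$ either, since for such $e$ we have $A(e,y)=e+y-1<e$ for $y<1$ close to $1$. So $A$ is Archimedean. Let $\varphi$ be its generator with $\varphi(\frac12)=\frac12$, and $\psi$ the pseudoinverse. We have $\varphi(1-s)+\varphi(1-t)=\varphi(1-s-t)$ for $s,t\ge0$ with $s+t\le\frac34$, so $\varphi(x)=1-x$ on $[\frac14,1]$. Moreover $\varphi(0)\le2\varphi(\frac14)=\frac32$. The identity $\psi(r)=A(1-\frac r2,1-\frac r2)$ on $[0,\frac32]$ shows that the values of $\psi$, and hence of $\varphi$, are random variables. Evaluating $\E A=C_\nu$ at $(x,1-t)$ gives
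\begin{equation}\label{eq:flow}
\E\,\psi\big(\varphi(x)+t\big)=\nu\big[\psi_\theta(\varphi_\theta(x)+t)\big],\qquad x\in[0,1],\ t\in[0,\tfrac34].
\end{equation}

(Step 2) Put $\tau:=\frac{3h}8$. Then $\varphi_\theta(\frac h4)=\omega-\tau$ and
\begin{equation}\label{eq:tail}
\psi_\theta(r)=\tfrac23(\omega-r)_+\qquad\text{for }r\ge\omega-\tau.
\end{equation}
For $x=\frac h4$ and $t\in[0,\tau]$ the right-hand side of eq.~\eqref{eq:flow} is $\frac h4-\frac23t$. By (P2) the convex function $t\mapsto\psi(\varphi(\frac h4)+t)$ is affine on $[0,\tau]$. It equals $\frac h4$ at $0$, and it vanishes at $\tau$ because it is non-negative with mean $0$ there. Hence $\varphi(x)=\varphi(0)-\frac32x$ on $[0,\frac h4]$.

Next, eq.~\eqref{eq:flow} with $x=\frac14$ gives $\E\psi(\omega)=0$ and $\E\psi(\omega-\tau)=\frac h4$. The first identity implies $\varphi(0)\le\omega$. Thus $\psi(\omega-\tau)\le\psi(\varphi(0)-\tau)=\frac h4$, with equality only if $\varphi(0)=\omega$. The second identity now forces $\varphi(0)=\omega$. So $\varphi=\ell_0$ on $[0,\frac h4]$, and eq.~\eqref{eq:tail} also holds for $\psi$.

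(Step 3) Fix $x\in[\frac h4,\frac14]$ and put $r_0:=\phz(x)\in[\frac34,\omega-\tau]$. For $t=\omega-r_0$ the right-hand side of eq.~\eqref{eq:flow} vanishes, so $\varphi(x)\ge r_0$. Let $r\in[r_0,r_0+\tau]$ and $t=\omega-r$. Then $\varphi(x)+t$ and $\varphi_\theta(x)+t$ are at least $\omega-\tau$, and eq.~\eqref{eq:tail} turns eq.~\eqref{eq:flow} into
$$
\E\big(r-\varphi(x)\big)_+=\nu\big[(r-\varphi_\theta(x))_+\big].
$$
Taking right derivatives in $r$ shows that the distribution functions of $\varphi(x)$ and of $\varphi_\theta(x)$ under $\nu$ agree on $[r_0,r_0+\tau)$. Both vanish below $r_0$, and the second equals $1$ at $r_0+\eta<r_0+\tau$. So $\varphi(x)$ has the distribution of $\varphi_\theta(x)$ under $\nu$. By Steps 1 and 2 this is true for all $x\in[0,1]$.

(Step 4) In particular $\varphi=\phz$ outside the intervals $Z_i$, so each line $\ell_{2i}$ coincides with $\varphi$ on a non-degenerate interval. On $[x_i^-(0),x_i^+(0)]$ consider the random convex function $\xi:=(\varphi-\ell_{2i-1})/\eta$. By Step 3 each $\xi(x)$ has distribution $\nu_i$, so $\xi$ is affine by (P2). The polynomial $x\mapsto\E\xi(x)^2$ is constant, and its quadratic coefficient is the second moment of the slope of $\xi$. Hence $\xi$ is a random constant $\Theta_i$ with distribution $\nu_i$.

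With $\Theta:=(\Theta_1,\ldots,\Theta_N)$, all lines in the definition of $\varphi_\Theta$ are supporting lines of $\varphi$, so $\varphi\ge\varphi_\Theta$. As $\varphi_\theta(x)$ depends on at most one coordinate of $\theta$, we have $\E\varphi_\Theta(x)=\nu[\varphi_\theta(x)]=\E\varphi(x)$. Now (P1) yields $\varphi=\varphi_\Theta$.
\end{proof}

\begin{thm}\label{thm:face}
Let $N\ge2$. A marginal system $\nu$ is compatible if and only if $C_\nu\in\cK$. The mapping $\nu\mapsto C_\nu$ is an affine homeomorphism of $\cM_N$ onto a closed face of $\cK$.
\end{thm}
\begin{proof}
We have already noted that $C_\nu\in\cK$ for compatible $\nu$. If $C_\nu\in\cK$, Lemma \ref{lem:rigid} gives $C_\nu=\E A_\Theta=C_{\nu'}$, where $\nu'$ is the system of bivariate marginals of $\Theta$. By Lemma \ref{lem:inj}, $\nu=\nu'$ is compatible.

The mapping is affine and injective. It is continuous, because $A_\theta(x,y)$ is continuous in $\theta$ and pointwise convergence of copulas is uniform. So it is a homeomorphism of $\cM_N$ onto a compact convex set $\mathcal{F}\subseteq\cK$. Suppose that $C_\nu=tC_1+(1-t)C_2$ with $C_1,C_2\in\cK$ and $t\in(0,1)$. Let $P_1,P_2$ be probability measures on $\cdb^{assoc}$ with barycenters $C_1,C_2$. Lemma \ref{lem:rigid}, applied to $tP_1+(1-t)P_2$, provides a measurable $\Theta$ with $A=A_{\Theta}$ almost surely under both $P_1$ and $P_2$. Hence $C_1,C_2\in\mathcal{F}$.
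\end{proof}

\begin{rem}
The set $\cM_2$ consists of all probability measures on $[0,1]^2$, so $\cK$ contains an affinely homeomorphic copy of the whole family $\cdb$. For $N=3$ let each $\nu_{ij}$ be uniform on $\{(0,1),(1,0)\}$. Three bits cannot be pairwise different, so $C_\nu$ is one more counterexample to Problem 2.5 in \cite{MeSa}.
\end{rem}

We now turn to decidability. Call a marginal system \emph{elementary} if each $\nu_{ij}$ is given as a finite convex combination, with rational weights, of push-forwards of $\lambda_2$ under rational affine maps $[0,1]^2\to[0,1]^2$. These maps may be degenerate.

\begin{lem}\label{lem:cubic}
If $\nu$ is elementary, then $C_\nu$ is piecewise cubic and can be computed from $\nu$.
\end{lem}
\begin{proof}
Divide $[0,1]^2$ into squares of side $\frac h8$ and compute for each the two indices from Lemma \ref{lem:local}. The function $A_\theta(x,y)$ is built from rational affine functions of $(x,y,\theta)$ by finitely many maxima and minima. So on each square $C_\nu$ is a rational convex combination of integrals $\int_0^1\int_0^1f(x,y,t_1,t_2)\,dt_1dt_2$ with explicit piecewise affine $f$.

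It remains to see that if $f(z,t)$ is piecewise polynomial of degree at most $d$, then $\int_0^1f(z,t)\,dt$ is piecewise polynomial of degree at most $d+1$. The hyperplanes of $f$ not parallel to the $t$-axis, together with $t=0$ and $t=1$, are graphs $t=g_l(z)$ of affine functions. Cut the domain of $z$ by the remaining hyperplanes and by all hyperplanes $\{g_l=g_{l'}\}$. On each cell the order of the $g_l$ is constant, so the integral is a fixed sum of integrals of polynomials between affine limits. All these operations are effective.
\end{proof}

\begin{defi}
A \emph{two-counter machine} has a finite set $Q$ of states, containing an initial state $q_*$ and a final state $q_f\ne q_*$. Its configurations form the set $V:=Q\times\mathbb{N}_0^2$, and $V^\circ$ is the set of those with state different from $q_f$. Its transition map $T:V^\circ\to V$ has the form $T(q,m,n)=(q',m+d,n+d')$, where $|d|+|d'|\le1$ and $(q',d,d')$ depends only on $(q,\one_{\{m=0\}},\one_{\{n=0\}})$. The machine \emph{halts} if the orbit of $v_*:=(q_*,0,0)$ leaves $V^\circ$.
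\end{defi}

\begin{thm}[Minsky {\cite[Chapter 14]{Mi}}]\label{thm:minsky}
From a Turing machine and an input one can compute a two-counter machine which halts if and only if the Turing machine halts on that input. In particular, halting of two-counter machines is undecidable.
\end{thm}

Fix a machine and an integer $R\ge3$. With $w_*:=\frac1{4(|Q|-1)}$ the weights $w(q,m,n):=w_*2^{-m-n}$ form a probability distribution on $V^\circ$. Functions on $V^\circ$ are extended by $0$ to $V$. For summable $f$ on $V$ put $T_*f(v):=\sum_{v'\in V^\circ:\,Tv'=v}f(v')$. For a tuple $g=(g_1,\ldots,g_R)$ of summable functions on $V^\circ$ consider the following $R$ equations between functions on $V$:
\begin{equation}\label{eq:system}
\begin{aligned}
\Lambda_\rho g&:=g_\rho-g_{\rho+1}=0\qquad(1\le\rho<R),\\
\Lambda_Rg&:=g_1+g_2-T_*g_R=w_*\one_{\{v_*\}}.
\end{aligned}
\end{equation}
We call $g$ \emph{small} if $|g_i|\le w$ for all $i$.

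\begin{lem}\label{lem:system}
If the machine does not halt, \eqref{eq:system} has a small solution. If it halts, \eqref{eq:system} has no summable solution. In both cases any $R-1$ of the equations have a small solution.
\end{lem}
\begin{proof}
The system says that all $g_i$ equal one function $f$ which vanishes outside $V^\circ$ and satisfies $2f-T_*f=w_*\one_{\{v_*\}}$. Since $T_*$ has norm at most $1$ on $\ell^1(V)$, the only summable solution of the last equation is
$$
f=w_*\sum_j2^{-j-1}\one_{\{T^jv_*\}},
$$
summed over all $j\ge0$ for which $T^jv_*$ is defined. It vanishes outside $V^\circ$ exactly if the machine does not halt. As $T^jv_*=(q,m,n)$ implies $j\ge m+n$, we then have $0\le f\le w$.

If the last equation is omitted, take $g=0$. If the first is omitted, take
$$
g^*:=(w_*\one_{\{v_*\}},0,\ldots,0).
$$
If equation $\rho$ with $1<\rho<R$ is omitted, take $g_i=\frac12w_*\one_{\{v_*\}}$ for $i\le\rho$ and $g_i=0$ for $i>\rho$.
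\end{proof}

\begin{lem}\label{lem:machine}
From the machine and $R$ one can compute an elementary marginal system $\nu$ with $N=2R+1$ which is compatible on every set of at most $2R-1$ indices, and which is compatible if and only if the machine does not halt.
\end{lem}
\begin{proof}
We construct random variables whose joint distribution encodes $g$, while their bivariate marginals reveal only the functions $\Lambda_\rho g$.

(Step 1) Let $c_{\rho i}\in\{0,\pm1\}$ be the sign with which $g_i$ occurs in $\Lambda_\rho g$. That is, $c_{\rho\rho}=1$ and $c_{\rho,\rho+1}=-1$ for $\rho<R$, $c_{R1}=c_{R2}=1$, $c_{RR}=-1$, and all other entries vanish. Under a probability measure $\PP_0$ let the following be independent: a configuration $v=(q,m,n)$ with distribution $w$, an index $I$ uniform on $[R]$, uniform signs $\alpha,\beta,\gamma,a_1,\ldots,a_R\in\{\pm1\}$, and $U,U'$ uniform on $(\frac12,1]$. For $\rho\in[R]$ put
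\begin{equation}\label{eq:rel}
b_\rho:=c_{\rho I}\,\gamma\,a_\rho,\qquad
v_\rho=(q_\rho,m_\rho,n_\rho):=\begin{cases}Tv&\text{if }\rho=I=R,\\ v&\text{otherwise.}\end{cases}
\end{equation}
Our $2R+1$ variables are
\begin{align*}
X_\rho&:=\big(2^{-m_\rho}U;\ q_\rho,\alpha,a_\rho\big),\qquad Y_\rho:=\big(2^{-n_\rho}U';\ \beta,b_\rho\big)\qquad(\rho\in[R]),\\
J&:=\big(1;\ q,\one_{\{m=0\}},\one_{\{n=0\}},I,\gamma,a_1,\ldots,a_R\big).
\end{align*}
Each consists of a number $t\in(0,1]$ and a label from a finite set. Numbering the labels by $l\in[L]$, we identify $(t;l)$ with $(l-1+t)/L\in(0,1]$. Note that $X_\rho$ determines $m_\rho$ and $Y_\rho$ determines $n_\rho$. The $R$ pairs $\{X_\rho,Y_\rho\}$ will be called \emph{special}, and all other pairs \emph{ordinary}.

(Step 2) For small $g$ let $\PP_g$ be the probability measure with $\PP_0$-density
$$
1+\alpha\beta\gamma\,\frac{g_I(v)}{w(v)}.
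$$
Every ordinary pair has the same distribution under $\PP_g$ as under $\PP_0$. Indeed, some change of signs preserves $\PP_0$, fixes the pair and reverses $\alpha\beta\gamma$. If the pair contains no $X_\rho$, reverse $\alpha$. If it contains no $Y_\rho$, reverse $\beta$. If it is $\{X_\rho,Y_{\rho'}\}$ with $\rho\ne\rho'$, reverse $\gamma$ and $a_{\rho'}$. In particular, the distribution of each single variable does not depend on $g$.

Under $\PP_g$ the pair $(U,U')$ is still uniform and independent of the discrete variables. So the distribution of $(X_\rho,Y_\rho)$ is determined by the probabilities of the events $G=\{(v_\rho,\alpha,\beta,a_\rho,b_\rho)=(v',\alpha',\beta',a',b')\}$. For $c,b'\in\{0,\pm1\}$ and $a'=\pm1$ we have $\sum_{\gamma=\pm1}\gamma\one_{\{c\gamma a'=b'\}}=ca'b'$. Summing over the values of $\gamma$, $I$ and $v$ therefore gives
\begin{equation}\label{eq:special}
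\PP_g(G)-\PP_0(G)=\frac{\alpha'\beta'a'b'}{16R}\,\Lambda_\rho g(v').
\end{equation}
Thus the distribution of $(X_\rho,Y_\rho)$ depends on $g$ only through $\Lambda_\rho g$. Under $\PP_0$ the sign $\alpha$ is independent of $(v_\rho,\beta,a_\rho,b_\rho)$, so eq.~\eqref{eq:special} also yields
\begin{equation}\label{eq:read}
R\,\E_g\big(\alpha\beta a_\rho b_\rho\one_{\{v_\rho=v'\}}\big)=\Lambda_\rho g(v'),\qquad v'\in V.
\end{equation}

(Step 3) Let $\nu$ assign to $\{X_R,Y_R\}$ its distribution under $\PP_{g^*}$, with $g^*$ as in the previous proof, and to every other pair its distribution under $\PP_0$. By Step 2 this is a marginal system.

It is also elementary and computable. The density of $\PP_{g^*}$ is a function of $(J,\alpha,\beta)$, and this triple takes finitely many values, with rational probabilities. Given the triple, under either measure, $(2^{-m}U,2^{-n}U')$ is uniform on a product of two intervals, each equal to $(0,\frac12]$ or $(\frac12,1]$, and all our variables are rational affine functions of this vector.

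Note that $\Lambda_Rg^*=w_*\one_{\{v_*\}}$. So if $g$ is small and solves equation $\rho$ of \eqref{eq:system}, then under $\PP_g$ the pair $\{X_\rho,Y_\rho\}$ and all ordinary pairs have the distributions prescribed by $\nu$. Any set of at most $2R-1$ variables omits a member of some special pair. Lemma \ref{lem:system} now shows that $\nu$ is compatible on each such set, and that $\nu$ is compatible if the machine does not halt.

(Step 4) Conversely, let $X_\rho,Y_\rho,J$ be any random variables with bivariate marginals $\nu$. Read off $q,I,\gamma,a_1,\ldots,a_R$ from $J$, the entries $q_\rho,m_\rho$ from $X_\rho$, and $n_\rho,b_\rho$ from $Y_\rho$. Read off $\alpha$ from $X_1$ and $\beta$ from $Y_1$, and put $v:=(q,m_1,n_1)$.

Every relation within an ordinary pair that holds $\PP_0$-almost surely still holds almost surely. Hence each $X_\rho$ carries the signs $\alpha$ and $a_\rho$, each $Y_\rho$ carries $\beta$, and $b_\rho=c_{\rho I}\gamma a_\rho$. For the same reason the two indicators in $J$ are those of $\{m_1=0\}$ and $\{n_1=0\}$, and $q_\rho$ is the same function of $J$ as under $\PP_0$.

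Under $\PP_0$ the difference $m_\rho-m_1$ is a function $d_\rho(J)$. This relation involves three variables. However, $\E(m_\rho-m_1-d_\rho(J))^2$ expands into finite second moments of ordinary pairs, so it is still $0$. The same applies to $n_\rho-n_1$. Altogether, eq.~\eqref{eq:rel} holds almost surely.

Define summable functions on $V^\circ$ by $g_i(v'):=R\,\E(\alpha\beta\gamma\one_{\{I=i,\,v=v'\}})$. From eq.~\eqref{eq:rel} we get
$$
\Lambda_\rho g(v')=R\,\E\big(\alpha\beta\gamma\,c_{\rho I}\one_{\{v_\rho=v'\}}\big)=R\,\E\big(\alpha\beta a_\rho b_\rho\one_{\{v_\rho=v'\}}\big),\qquad v'\in V.
$$
The right-hand side depends only on the distribution of $(X_\rho,Y_\rho)$. By eq.~\eqref{eq:read} and the choice of $\nu$ it equals $0$ for $\rho<R$ and $w_*\one_{\{v_*\}}(v')$ for $\rho=R$. So $g$ solves \eqref{eq:system}, and by Lemma \ref{lem:system} the machine does not halt.
\end{proof}

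\begin{thm}\label{thm:main}
From $k\in\mathbb{N}$ and a two-counter machine one can compute a piecewise cubic copula $C$ such that
\begin{enumerate}[label=(\roman*)]
\item $C$ is Schur concave, satisfies the staircase inequalities and belongs to $\cK_k$;
\item $C\in\cK$ if and only if the machine does not halt.
\end{enumerate}
Consequently, for every fixed $k$, no algorithm decides whether a piecewise cubic copula with the properties in (i) belongs to $\cK$.
\end{thm}
\begin{proof}
Take $\nu$ from Lemma \ref{lem:machine} with $R=k+2$ and put $C:=C_\nu$. By Lemma \ref{lem:cubic} it is piecewise cubic and computable. Assertion (i) follows from Lemma \ref{lem:copula}, assertion (ii) from Theorem \ref{thm:face}, and the last statement from Theorem \ref{thm:minsky}.
\end{proof}

Applying the theorem to a machine that halts gives a statement which does not mention algorithms.

\begin{cor}\label{cor:kpoint}
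For every $k$ there is a Schur concave copula in $\cK_k\setminus\cK$ which satisfies the staircase inequalities. Hence no family of conditions, each depending only on the behaviour of a copula in arbitrarily small neighbourhoods of $k$ points, characterizes $\cK$, not even together with the conditions in \cite[Theorem 4.2]{TU}.
\end{cor}

\section{Grids and distances}\label{sec:grids}
In \cite{Sel} and \cite{TU} the counterexamples come with the value of, or a lower bound for, their distance to $\cK$. We now show that this distance can always be approximated by linear programming. This yields an infinite list of conditions characterizing $\cK$ and locates the undecidability precisely.

For $n\ge2$ let $G_n$ be the finite set of all matrices $\big(\frac1n\lfloor nA(\frac in,\frac jn)\rfloor\big)_{i,j\in[n]}$ with $A\in\cdb^{ar}$. For $C\in\cdb$ let $\delta_n(C)$ be the distance, in the maximum norm, of the matrix $\big(C(\frac in,\frac jn)\big)_{i,j\in[n]}$ from $\convh(G_n)$.

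\begin{prop}\label{prop:grid}
The set $G_n$ can be computed from $n$, and every $C\in\cdb$ satisfies
$$
\big|\delta_n(C)-d_\infty(C,\cK)\big|\le\tfrac2n.
$$
In particular, $C\in\cK$ if and only if $\delta_n(C)\le\frac2n$ for all $n\ge2$. Moreover, the Archimedean copulas with piecewise affine generators are dense in $\cdb^{assoc}$.
\end{prop}
\begin{proof}
Let $A$ have generator $\varphi$ and put $f_i:=\varphi(\frac in)$ for $i\in[n]$. For $l\in[n]$ we have $A(\frac in,\frac jn)\ge\frac ln$ if and only if $f_i+f_j\le f_l$. The vectors $(f_1,\ldots,f_n)$ that occur are exactly the strictly decreasing convex sequences with $f_n=0$: given such a sequence, put $\varphi(0):=2f_1$ and interpolate linearly. Hence a matrix with entries in $\{0,\frac1n,\ldots,1\}$ lies in $G_n$ exactly if an explicit finite system of weak and strict linear inequalities with integer coefficients is solvable. This is decidable, and a solvable system has a rational solution.

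The difference of two copulas is $1$-Lipschitz in each variable and vanishes on the boundary. So if it is at most $\varepsilon$ in modulus on the grid, it is at most $\varepsilon+\frac1n$ everywhere. Rounding changes the entries by less than $\frac1n$. Since $\cK=\cconvh(\cdb^{ar})$, we obtain $\delta_n(C)\le d_\infty(C,\cK)+\frac1n$ and $d_\infty(C,\cK)\le\delta_n(C)+\frac2n$. Finally, each $A\in\cdb^{ar}$ is within $\frac2n$ of the copula built from a rational solution of its system.
\end{proof}

\begin{cor}\label{cor:logic}
\begin{enumerate}[label=(\roman*)]
\item Some algorithm, given a piecewise cubic copula $C$, stops exactly if $C\notin\cK$. No algorithm stops exactly if $C\in\cK$.
\item There is no computable function $f:\mathbb{N}\to\mathbb{N}$ such that $d_\infty(C,\cK)\ge1/f(L)$ for every piecewise cubic copula $C\notin\cK$ with a description of length $L$.
\item Let $C_0\in\cK$, $\varepsilon>0$ and $k\ge2$ be fixed. Membership in $\cK$ is undecidable even for piecewise cubic copulas $C\in\cK_k$ with $d_\infty(C,C_0)<\varepsilon$.
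\end{enumerate}
\end{cor}
\begin{proof}
For (i), search for an $n$ with $\delta_n(C)>\frac2n$. An algorithm of the second kind, run in parallel, would contradict Theorem \ref{thm:main}. So would a function as in (ii): for $n>4f(L)$ we would have $C\in\cK$ if and only if $\delta_n(C)\le\frac2n$.

For (iii), Proposition \ref{prop:grid} provides a piecewise affine $D\in\cK$ with $d_\infty(D,C_0)<\frac\varepsilon2$. For rational $b\in(0,1)$ let $S(C)$ be the ordinal sum of $D$ on $[0,b]$ and $C$ on $[b,1]$. If $b$ is close enough to $1$, then $d_\infty(S(C),C_0)<\varepsilon$ for all $C\in\cdb$. Ordinal sums are affine in each summand and preserve associativity, so $S$ maps $\cK$ into $\cK$, and hence $\cK_k$ into $\cK_k$. Conversely, if $S(C)=\E A$ with $A$ associative, then $A(b,b)=b$ almost surely. So $A$ is an ordinal sum of two associative copulas, and $C$ is the expectation of the second. Thus $S(C)\in\cK$ if and only if $C\in\cK$, and Theorem \ref{thm:main} applies.
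\end{proof}

\begin{rem}
Applying Theorem \ref{thm:main} to a machine that searches for a contradiction in ZFC produces a piecewise cubic copula which is a limit of mixtures of Archimedean copulas if and only if ZFC is consistent.
\end{rem}

For rational parameters the explicit counterexamples in \cite{Sel} and in \cite[Example 3.1]{TU} are piecewise affine. Already in this class the problem is hard.

\begin{prop}\label{prop:np}
It is NP-hard to decide whether a piecewise affine Schur concave copula belongs to $\cK$.
\end{prop}
\begin{proof}
By \cite{Pi} it is NP-complete to decide whether given rational numbers $p_i$ ($i\in[N]$) and $p_{ij}$ ($i<j$) are the probabilities of $N$ events and of their pairwise intersections. We may assume that the numbers $p_{ij}$, $p_i-p_{ij}$, $p_j-p_{ij}$ and $1-p_i-p_j+p_{ij}$ are non-negative, since otherwise the answer is no. They then define measures $\nu_{ij}$ on $\{0,1\}^2$, and the question is whether $\nu$ is compatible. By Theorem \ref{thm:face} this is equivalent to $C_\nu\in\cK$. On each of the $(64N)^2$ squares of side $\frac h8$ the copula $C_\nu$ is a convex combination of four copulas $A_\theta$ with $\theta\in\{0,1\}^N$. So it is piecewise affine and can be written down in polynomial time.
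\end{proof}

\section{Further results on extreme points}\label{sec:ext}
All extreme points of $\cK$ are associative \cite[Theorem 3.4]{Sel}, and their closure is a $Z$-set in $\cK$ \cite[Corollary 5.4]{TU}. Theorem \ref{thm:face} implies that every $A_\theta$ is extreme. In fact, only one feature of $\varphi_\theta$ is needed for this.

\begin{thm}\label{thm:ext}
Every Archimedean copula whose generator is affine on $[x_0,1]$ for some $x_0\in(0,1)$ is an extreme point of $\cK$.
\end{thm}
\begin{proof}
Let $\mathcal{B}$ be the set of associative copulas which equal $W$ on $\{x+y\ge1+x_0\}$. It contains the given copula $A$. We construct a quantity on $\mathcal{B}$ which is affine in the copula but strictly convex in the reciprocal slope of the generator.

(Step 1) Let $B\in\mathcal{B}$. As in Step 1 of Lemma \ref{lem:rigid}, $B$ has no idempotent in $(x_0,1)$. Let $e\le x_0$ be its largest idempotent below $1$. On $[e,1]^2$ we have $B(x,y)=\psi(\varphi(x)+\varphi(y))$, where $\varphi$ is a generator on $[e,1]$ and its pseudoinverse $\psi$ takes the value $e$ beyond $\varphi(e)$. As before, we can normalize so that $\varphi(x)=1-x$ on $[x_0,1]$. Define
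$$
a(x):=\frac1{|D^-\varphi(x)|}\quad\text{for }x\in(e,1],\qquad a(x):=0\quad\text{for }x\in[0,e].
$$
This function is non-decreasing, left-continuous and equal to $1$ on $(x_0,1]$. For $0\le t<1-x_0$ put $B_t(x):=B(x,1-t)$. Then $B_t(x)=\psi(\varphi(x)+t)$ for $x>e$ and $B_t(x)=x$ for $x\le e$. Hence the right derivative in $t$ is
\begin{equation}\label{eq:speed}
\partial_t^+B_t(x)=-a\big(B_t(x)\big).
\end{equation}
Let $da$ be the measure giving mass $a(x')-a(x)$ to $[x,x')$. For $u\in(0,1]$ and $t>0$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\frac1t\int_0^u\big(a(x)-a(B_t(x))\big)\,dx=\int_{[0,u)}\frac1t\,\lambda\big(\{x\in(z,u]:B_t(x)\le z\}\big)\,da(z).
\end{equation}
The integrand on the right lies in $[0,1]$, because $B_t(x)\ge x-t$. The measure $da$ is concentrated on those $z\in[e,x_0]$ with $\varphi(z)<\infty$, since $\varphi(e)=\infty$ implies $a(e+)=0$. For such $z<u$ and small $t$ the set in eq.~\eqref{eq:fubini} is $(z,\psi(\varphi(z)-t)]$, so the integrand tends to $a(z+)$ as $t\downarrow0$. Thus both sides converge to
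\begin{equation}\label{eq:Phi}
\Phi_u(B):=\int_{[0,u)}a(z+)\,da(z)=\tfrac12a(u)^2+\tfrac12\sum_{z<u}\big(a(z+)-a(z)\big)^2.
\end{equation}

(Step 2) Suppose that $A=\E B$ for a random associative copula $B$. By (P1), $B\in\mathcal{B}$ almost surely. Let $\bar a$ and $a$ be the functions belonging to $A$ and $B$. Dominated convergence and eq.~\eqref{eq:speed} give $\bar a(A_t(x))=\E\,a(B_t(x))$. In particular $\bar a(x)=\E a(x)$ and $\bar a(z+)=\E a(z+)$. The expression in eq.~\eqref{eq:fubini} is bounded by $1$, so we also get $\Phi_u(A)=\E\Phi_u(B)$.

Jensen's inequality, applied at each of the countably many jumps of $\bar a$, shows that the expected sum of squared jumps in eq.~\eqref{eq:Phi} is at least the corresponding sum for $\bar a$. Therefore $\E a(u)^2\le\bar a(u)^2=(\E a(u))^2$, that is, $a(u)=\bar a(u)$ almost surely. By left continuity $a=\bar a$ almost surely. As $\bar a>0$ on $(0,1]$, this means that $e=0$ and that $B$ has the same generator as $A$. So the point mass at $A$ is the only probability measure on $\cdb^{assoc}$ with barycenter $A$, and $A$ is extreme.
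\end{proof}

\begin{cor}\label{cor:ext}
\begin{enumerate}[label=(\roman*)]
\item The extreme points of $\cK$ form a dense $G_\delta$-subset of $\cdb^{assoc}$. In particular, a topologically typical associative copula is an extreme point of $\cK$.
\item There is an extreme point of $\cK$ which is extreme neither in $\cdb$ nor in the family of Schur concave copulas.
\end{enumerate}
\end{cor}
\begin{proof}
The extreme points of a metrizable compact convex set form a $G_\delta$-set \cite[Proposition 1.3]{Ph}. They are dense in $\cdb^{assoc}$ by Theorem \ref{thm:ext} and the last assertion of Proposition \ref{prop:grid}.

For (ii), let $\varphi(x):=1-x$ on $[\frac12,1]$ and $\varphi(x):=\frac12-\frac12\log(2x)$ on $[0,\frac12]$. Its copula $A$ is extreme in $\cK$ by Theorem \ref{thm:ext}, and $A(x,y)=2\exp(-1)\,xy$ on $[0,\frac12]^2$. Let $f\ne0$ be a smooth symmetric function with compact support in $\{(x,y)\in(0,\frac12)^2:x\ne y\}$. On this support the density of $A$ and $|\partial_xA-\partial_yA|$ are bounded away from $0$. So $A\pm\varepsilon f$ are Schur concave copulas for small $\varepsilon>0$.
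\end{proof}

\section{Conclusions}\label{sec:concl}
Durante's problem proposed a two-point inequality as a description of $\cK$. No conditions on a bounded number of points can replace it (Corollary \ref{cor:kpoint}), and neither can any criterion that is effectively checkable on piecewise cubic copulas (Theorem \ref{thm:main}). The reason is that the compatible marginal systems of every dimension appear as faces of $\cK$ (Theorem \ref{thm:face}). Undecidability concerns exact membership only, since the distance to $\cK$ can be approximated to any accuracy (Proposition \ref{prop:grid}).

Our copulas $C_\nu$ have singular components. We do not know whether membership is decidable for polynomial copulas or for checkerboard copulas, nor whether degree two suffices in Theorem \ref{thm:main}. As for Problem 2.6 in \cite{MeSa}, Corollary \ref{cor:ext} answers its second part in the negative and shows that the closure of the set of extreme points is $\cdb^{assoc}$. We have not determined all extreme points.

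\end{document}
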